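\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[authoryear,round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}

\begin{document}

\title{Sharp Communication Cost of Growing Staircase Trees in a Fixed Number of Rounds from Distributed Repairable System Data with Weak Covariate Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The RF-R algorithm of Liu and Pan grows trees from recurrence data that stay on worker nodes. We ask how many bits the workers must send for the driver to find a tree of depth $D$ in $R$ rounds. We study censored Poisson failure processes with a known baseline and censoring law, and $p\to\infty$ independent uniform binary covariates. Both $D$ and $R$ are fixed, each worker holds at least $p^{4D}$ systems, and the effects are weak: the signal-to-noise ratio $\delta$ at one worker satisfies $\delta^2\log p\to0$ and a mild lower bound. For staircase trees with $q=\lfloor p/D\rfloor$ candidates per level, the least number of bits that gives vanishing error probability is
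\[
(1+o(1))\,\frac{a\,q^{\lceil D/R\rceil}\log^{(z)}q}{\delta^{2}\log 2}.
\]
Here $\log^{(z)}$ is the $z$-fold iterated logarithm, and the integers $z$ and $a$ come from $D$ and $R$ by two divisions with remainder. The lower bound covers all $R$-round protocols, including those that reuse data. Every added round lowers the leading term, and plain lookahead attains it only when $R$ divides $D$. The same order of cost holds for the class of all weak-effect trees whose splits are determined with the same margin.
\end{abstract}

\noindent\textbf{Key words:} {\em Data Locality, Recurrence Data, Mean Cumulative Function, Random Forests, Communication Lower Bound.}

\section{Introduction}
When reliability data are spread over many servers, the cost of an analysis includes the messages that the servers exchange. \citet{LiuPan} designed their RF-R algorithm around this constraint. A driver proposes splits, the workers return local estimates of the Mean Cumulative Function (MCF), and the driver keeps the split that best separates the two daughter MCF. This paper determines, in a weak-effect model, how far the communication in such a scheme can be reduced. We begin with an example.

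\subsection{Motivating Example and Challenges}\label{sec:mot}
Imagine a fleet whose failure rate depends on five binary attributes among very many. The first has a main effect. The direction of the second effect depends on the first attribute, that of the third depends on the first two, and so on. All effects are too small to be found from the records of one server. A greedy tree suits this fleet, because each correct split exposes the next attribute. If the nodes of a level are processed together, RF-R grows five levels in five rounds. Three difficulties arise when we ask for the cheapest alternative.
\begin{itemize}
\item (\textit{Rounds}) The driver can save rounds by looking ahead, that is, by scoring combinations of several attributes at once. The number of combinations grows quickly.
\item (\textit{Partial Knowledge}) A round need not settle a split. It may only shorten the list of candidates, and a short list makes the next round cheaper. A sharp bound must account for this.
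\item (\textit{Reuse of Data}) Workers keep their data. Their answers in different rounds are dependent, and a later answer may change the meaning of an earlier one.
\end{itemize}

\subsection{Overview and Literature Review}
For a family of such fleets we find the least cost, with its leading constant, for every fixed depth and number of rounds. Partial knowledge enters the leading term. If $R$ does not divide $D$, carrying shortlists between rounds beats plain lookahead, sometimes by an unbounded factor.

Distributed tree growing is well developed as a computing technique \citep{Panda,Guillame}. Those works give algorithms and do not bound the cost of all protocols. Lower bounds for distributed estimation were obtained by \citet{Shamir} and \citet{Braverman}, among others. The closest model to ours is that of \citet{DaganShamir}. They show that finding one correlated subset of coordinates among $K$ candidates takes $K/\delta^2$ bits up to logarithmic factors, provided each worker holds at least $K^6$ observations and $\delta^2\log K$ is small. Their bound does not depend on the number of rounds, so it cannot show the polynomial dependence on rounds found here. \citet{Acharya} separate noninteractive from interactive sparse mean estimation, up to constant factors. We treat every fixed number of rounds and obtain the constant.

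Several ingredients come from earlier work. Staircase functions are due to \citet{Abbe}, and \citet{Tan} relate them to greedy trees. Chains in which each answer reveals the next question underlie classical round lower bounds \citep{NisanWigderson}. Elimination schedules with iterated-logarithmic cost appear in best-arm selection \citep{Agarwal}. Sending the index of a maximum, and the optimal information per bit that it achieves, come from correlation estimation \citep{HadarShayevitz,Hadar}. Inequality (\ref{eq:level}) below is a standard sub-Gaussian change of measure; compare Lemma 1.7 of \citet{Acharya}. To our knowledge, the cost formula and the counting argument behind its lower bound are new.

Section \ref{sec:alg} gives the model, the algorithm and the sharp bounds. Section \ref{sec:ext} extends the order of the cost to general trees. Section \ref{sec:ex} returns to the example, and Section \ref{sec:con} concludes. All proofs are in the Appendix.

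\section{The Shortlist Algorithm}\label{sec:alg}
\subsection{Overview}
A system has covariates $X$, uniform on $\{-1,1\}^p$. Given $X=x$, its failures form a Nonhomogeneous Poisson Process with
\[
\mathrm{MCF}(t;x)=\lambda(x)\Lambda_0(t).
\]
It is observed up to an independent censoring time $C$. The continuous baseline $\Lambda_0$ and the law of $C$ are fixed and known. The exposure $\tau=\Lambda_0(C)$ is bounded and has mean $\bar\tau>0$. Given $(X,C)$, the number $N$ of observed failures is Poisson with mean $\tau\lambda(X)$. Systems are independent, each worker holds $r$ of them, and the supply of workers is unlimited.

An \textit{$R$-round protocol} works as follows. In each round the driver assigns to each worker a length $b\ge0$ and a function from the worker's data and private randomness to $\{0,1\}^b$. These choices may depend on public randomness and on all answers from earlier rounds. The workers answer simultaneously. After round $R$ the driver produces an output. The \textit{cost} is the largest possible total length of the answers. Computation and messages from the driver are free.

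Fix $D,R\ge1$, and let $q=\lfloor p/D\rfloor$ and $[q]=\{1,\dots,q\}$. A \textit{word} is a sequence $u\in[q]^h$ of length $|u|=h\le D$, and $u^l$ is its prefix of length $l$. Put $\chi_u(x)=\prod_{l\le|u|}x_{(l-1)q+u_l}$. The \textit{staircase fleet} indexed by $J\in[q]^D$ has
\begin{equation}\label{eq:stair}
\lambda_J(x)=1+\rho\sum_{h=1}^D\chi_{J^h}(x).
\end{equation}
The task is to find $J$. Section \ref{sec:ext} shows that this is the same as finding the population RF-R tree of depth $D$. Let $\delta=\rho\sqrt{r\bar\tau}$. Throughout, $p\to\infty$ and
\begin{equation}\label{eq:A}
r\ge p^{4D},\qquad r\rho\to\infty,\qquad \delta^2\log p\to0.
\end{equation}
For instance, $r=p^{4D}$ and $\delta=1/\log p$ are allowed. Logarithms are natural. Implied constants may depend on all fixed quantities, but not on $J$ or on the protocol.

Define the integers
\begin{equation}\label{eq:int}
k=\lceil D/R\rceil,\qquad s=D-(k-1)R,\qquad z=\lfloor R/s\rfloor,\qquad a=(z+1)s-R.
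\end{equation}
Then $1\le a\le s\le R$ and $R=az+(s-a)(z+1)$. Finally, put
\[
L_0=q,\qquad L_j=\log L_{j-1},\qquad \kappa=\frac{1}{\delta^2\log2},\qquad \B^*=a\,\kappa\,q^kL_z .
\]

Advancing $k-1$ levels in a round is cheap compared with $\B^*$. This leaves $s$ extra levels to be gained in $R$ rounds. Algorithm 1 divides the rounds as evenly as possible into $s$ phases, and gains one extra level in each phase. The $a$ shorter phases dominate the cost.

\medskip
\begin{algorithm}[H]
\KwData{A scoring rule (Section \ref{sec:tech}) and a constant $\eta\in(0,1)$}
\textbf{Step 1} Let $v$ be the empty word. Plan $a$ phases of $z$ rounds and $s-a$ phases of $z+1$ rounds.

\textbf{Step 2} \For{each phase, of length $z'$ say}{
Set the shortlist $\mathcal L=[q]$.

\For{$j=z',z'-1,\dots,1$}{
\textbf{2.1)} In one round, score all extensions of $v$ by $1,\dots,k$ letters whose first new letter lies in $\mathcal L$. Use precision $(1+\eta)L_j$ for extensions by $k$ letters, and $2L_1$ for the others.

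\textbf{2.2)} Repeat $k-1$ times: replace $v$ by its best-scoring one-letter extension.

\textbf{2.3)} Let $\mathcal L$ consist of the last letters of the $\lceil q/L_{j-1}\rceil$ best-scoring one-letter extensions of $v$.
}
Append to $v$ the single letter left in $\mathcal L$.
}
\textbf{Step 3} Output $v$, which has length $R(k-1)+s=D$.
\caption{The shortlist algorithm}
\end{algorithm}

\subsection{Technical Details}\label{sec:tech}
\subsubsection{Gaussian Scores on a Worker}
Each worker can turn its data into nearly Gaussian scores, one for each nonempty word. Let $\beta=\sqrt{4D\log p}$, and let $[y]_\beta$ denote $y$ clipped to $[-\beta,\beta]$. For independent standard normal variables $G=(G_u)$ define
\[
c_\delta=Ee^{\delta[G_u]_\beta},\qquad \xi_u=\frac{e^{\delta[G_u]_\beta}}{c_\delta}-1,\qquad f_u=\prod_{h\le|u|}(1+\xi_{u^h}).
\]
Each $f_u$ has mean one. Since $\delta\beta\to0$, we have $f_u=1+o(1)$ uniformly in $u$ and $G$.

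\begin{lemma}\label{lem:red}
Under (\ref{eq:A}), a worker can generate a vector $G$ from its data $Y$ and private randomness, without knowing $J$, so that the following holds. Let $P_0$ be the law of $(Y,G)$ when $\lambda\equiv1$. Then $G$ is standard normal under $P_0$. Let $P_u$ have density $f_u$ with respect to $P_0$. For $W=O(\delta^{-2}p^D\log p)$ workers, the joint law of their pairs $(Y,G)$ under $\lambda_J$ is within total variation distance $o(1)$ of $P_J^{\otimes W}$.
\end{lemma}

\subsubsection{The Scoring Rule}
Two words are \textit{siblings} if they differ only in the last letter. A \textit{scoring rule of price $\kappa'$} takes $n'$ words of a common length $h$ and a precision $g\le2L_1$ with $g\to\infty$. It uses one round, $O(g/\delta^2)$ new workers and at most $\kappa'g(n'+O(1))$ bits, and it assigns a score to each word. If $J^h$ is among the words, there must be a threshold, possibly unknown to the driver, with two properties. The score of $J^h$ exceeds it with probability $1-o(1)$. The score of each sibling of $J^h$ exceeds it with probability at most $e^{-g}$.

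The \textit{voting rule} divides the words into blocks of size $M$, a fixed power of two. In every block, each worker names the word with the largest $G_u$. The score of a word is its number of votes. Workers complete the last block with dummy standard normal variables.

\begin{lemma}\label{lem:vote}
Suppose the workers' data have law $P_J$. For every $\epsilon>0$, the block size and the number of voters can be chosen so that voting is a scoring rule of price $(1+\epsilon)\kappa$.
\end{lemma}

\begin{lemma}\label{lem:sched}
With a scoring rule of price $\kappa'$, Algorithm 1 outputs $J$ with probability $1-o(1)$. Its cost is at most $(1+\eta+o(1))\,a\kappa'q^kL_z$.
\end{lemma}

\subsection{Theoretical Results}
The first proposition is the main result. The second shows that its constant cannot be raised.

\begin{proposition}[lower bound]\label{prop:low}
Assume (\ref{eq:stair}) and (\ref{eq:A}), with $D$ and $R$ fixed and $J$ uniform on $[q]^D$. The output $\widehat J$ of any $R$-round protocol of cost at most $\B$ satisfies
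\[
\PP(\widehat J=J)\le\frac{\B}{\B^*}+o(1).
\]
\end{proposition}

\begin{proposition}[attainment]\label{prop:up}
Assume (\ref{eq:stair}) and (\ref{eq:A}), with $D$, $R$ and $\epsilon>0$ fixed. For large $p$ there is an $R$-round protocol of cost at most $(1+\epsilon)\B^*$ that finds every $J$ with probability $1-o(1)$. It uses $O(\rho^{-2}\log p)$ systems.
\end{proposition}

We note four consequences in this model.
\begin{itemize}
\item (\textit{Estimation}) Distinct staircases satisfy $E_X(\lambda_J-\lambda_{J'})^2\ge2\rho^2$. Any estimate with $E_X(\widehat\lambda-\lambda_J)^2<\rho^2/2$ therefore identifies $J$. So Proposition \ref{prop:low} also bounds the probability that an estimate held by the driver, including a forest of any size, has squared error below $\mathrm{Var}(\lambda_J(X))/(2D)$.
\item (\textit{Every Round Counts}) Replace $R$ by $R+1$. Either $k$ falls, or $k$ is unchanged and $s$ does not rise. In the second case, either $z$ rises, or $z$ is unchanged and $a$ falls. Hence $\B^*$ always drops by a factor bounded away from one.
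\item (\textit{Lookahead}) Plain lookahead settles $k$ levels in each of $s$ rounds and $k-1$ levels in each other round, and keeps no shortlist. With the same voting rule its leading cost is $s\kappa q^kL_1$. This equals $\B^*$ exactly when $s=R$, that is, when $R$ divides $D$.
\item (\textit{Fleet Size}) The Kullback--Leibler divergence between two staircases is $O(\rho^2)$ per system. By Fano's inequality, order $\rho^{-2}\log p$ systems are needed even with all data in one place.
\end{itemize}

\section{Extension to General MCF Trees}\label{sec:ext}
Let $H$ be a tree node, obtained by fixing some covariates, and let $x_j$ be a covariate that is still free. Put $c(H,j)=E[\lambda(X)X_j\mid X\in H]$. The two daughter MCF differ by $2c(H,j)\Lambda_0(t)$. With unlimited data and all covariates as candidates, the $L^2$ rule of \citet{LiuPan} therefore maximizes $|c(H,j)|$. We call the first $D$ levels of the resulting tree the \textit{population RF-R tree}.

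Let $\mathcal C$ be the class of all $\lambda$ with two properties. First, $|\lambda(x)-1|\le r^{-1/2}$ for all $x$. Second, at each of the $2^D-1$ splits of the population tree, the largest $|c(H,j)|$ exceeds all the others by at least $\rho$. Different nodes may split on different covariates, and $\lambda$ need not be constant on the terminal nodes.

For large $p$ the staircases belong to $\mathcal C$. Indeed, $D\rho=o(r^{-1/2})$. Once the first $h-1$ covariates of $J$ are fixed, the earlier terms of (\ref{eq:stair}) are constant, and each term after the $h$th is a product of at least two free covariates. Hence $|c(H,j)|$ equals $\rho$ for the $h$th covariate of $J$ and zero for all others.

\begin{proposition}\label{prop:gen}
Assume (\ref{eq:A}), with $D$ and $R$ fixed. There is an $R$-round protocol of cost $O(\delta^{-2}p^k\log^{(z)}p)$ that finds the population RF-R tree with probability $1-o(1)$, uniformly over $\mathcal C$. Any $R$-round protocol whose success probability is bounded away from zero over $\mathcal C$ has cost $\Omega(\delta^{-2}p^k\log^{(z)}p)$.
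\end{proposition}

This protocol is explicit. For each candidate split, a worker sends one bit that says which daughter has the larger excess of failures over exposure.

\section{The Motivating Example Revisited}\label{sec:ex}
Table \ref{tab} evaluates the formulas for the fleet of Section \ref{sec:mot}, modeled by (\ref{eq:stair}) with $D=5$.

\begin{table}[h]
\centering
\begin{tabular}{c|cccccccc}
$R$&1&2&3&4&5&6&9&10\\\hline
Optimal&$q^5L_1$&$q^3L_2$&$q^2L_1$&$q^2L_4$&$5qL_1$&$4qL_1$&$qL_1$&$5qL_2$\\
Lookahead&$q^5L_1$&$q^3L_1$&$2q^2L_1$&$q^2L_1$&$5qL_1$&$5qL_1$&$5qL_1$&$5qL_1$
\end{tabular}
\caption{Leading cost for depth five, in units of $\kappa$ bits.}\label{tab}
\end{table}

At $R=D$, Algorithm 1 settles one level per round, as RF-R does. That schedule is therefore optimal for its number of rounds, once local MCF are replaced by votes. With one round fewer, no protocol avoids a cost quadratic in the number of covariates. With more rounds, only the constant improves until $R=2D$, where $\log q$ becomes $\log\log q$.

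\section{Conclusions}\label{sec:con}
Under (\ref{eq:A}), the cost of data locality has been found to first order for staircase fleets, and up to constants for the class $\mathcal C$. The results are asymptotic, and iterated logarithms grow so slowly that lower-order terms will matter at realistic $p$. The protocol with the best constant uses a coupling that we do not construct explicitly. We have not optimized the condition $r\ge p^{4D}$, and we make no claim about strong effects, small local samples or growing depth.

\appendix
\section*{Appendix: Proof of Propositions 1, 2 and 3}

\subsection*{A.1 Proof of Lemma \ref{lem:red}}
We use Theorem 1 of \citet{Bonis}. It states that if $U_1,\dots,U_r$ are independent copies of a centered vector $U\in\mathbb R^K$ with identity covariance and finite fourth moment, then the quadratic Wasserstein distance between $r^{-1/2}\sum_jU_j$ and the standard normal law is at most
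\[
14K^{1/4}\,\big\|E[UU^T\|U\|^2]\big\|_{HS}^{1/2}\,r^{-1/2}.
\]
Take $\lambda\equiv1$ and $U=\bar\tau^{-1/2}(N-\tau)(\chi_u(X))_u$, indexed by the $K\le p^D$ nonempty words. The $\chi_u$ are orthonormal, so $U$ has identity covariance, and $E[UU^T\|U\|^2]$ is a constant multiple of $KI$. Hence $T=r^{-1/2}\sum_jU_j$ can be coupled with a standard normal $G$ so that
\[
(E_0\|T-G\|^2)^{1/2}=O(K/\sqrt r)=O(p^{-D}).
\]
The worker draws $G$ from its conditional law given $T$ in this coupling.

Under $\lambda_J$, the density of $(Y,G)$ with respect to $P_0$ is
$f^\circ=\prod_{j\le r}\lambda_J(X_j)^{N_j}e^{-\tau_j(\lambda_J(X_j)-1)}$.
With $\varphi_j=\lambda_J(X_j)-1$,
\[
\log f^\circ=\delta\sum_{h=1}^DT_{J^h}-\sum_{j=1}^rN_j\{\varphi_j-\log(1+\varphi_j)\}.
\]
We have $|\varphi_j|\le D\rho$ and $E\varphi_j^2=D\rho^2$. So under $P_0$ the last sum has mean $D\delta^2/2+O(\delta^2\rho)$ and standard deviation $O(\delta\rho)$, where $\rho=O(p^{-2D})$.

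Next, $E_0(G_u-[G_u]_\beta)^2\le e^{-\beta^2/2}=p^{-2D}$. By the Cauchy--Schwarz inequality,
$|c_\delta-e^{\delta^2/2}|\le\delta E_0[\,|G_u-[G_u]_\beta|\,e^{|G_u|}]=O(\delta p^{-D})$.
Also $c_\delta\ge1$ by Jensen's inequality. Since $\log f_J=\delta\sum_h[G_{J^h}]_\beta-D\log c_\delta$, we obtain
\[
E_0(\log f^\circ-\log f_J)^2=O(\delta^2p^{-2D}).
\]
For $1\le y\le1/\rho$, Taylor's theorem gives a constant $C_1$ such that
\[
E_0(f^\circ)^{1+y}=\Big(E\exp\big[\tau\{\lambda_J^{1+y}-1-(1+y)(\lambda_J-1)\}\big]\Big)^r\le e^{C_1y^2\delta^2}.
\]
The choice $y=(\log2)/(2C_1\delta^2)$ is allowed, because $\delta\to0$ and $r\rho\to\infty$. It gives
\[
E_0[f^\circ;f^\circ>2]\le2^{-y}e^{C_1y^2\delta^2}=2^{-y/2}=O(\delta^2p^{-2D}),
\]
where the last step uses $\delta^2\log p\to0$. As $f_J\le2$ for large $p$,
\[
E_0\big(\sqrt{f^\circ}-\sqrt{f_J}\big)^2\le\tfrac12E_0(\log f^\circ-\log f_J)^2+E_0[f^\circ;f^\circ>2]=O(\delta^2p^{-2D}).
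\]
Squared Hellinger distance is subadditive over independent workers, and $W\delta^2p^{-2D}\to0$. The total variation distance therefore tends to zero. \qed

\subsection*{A.2 Proof of Proposition \ref{prop:low}}
We may assume $\B\le\B^*$. By conditioning on the public randomness, we may assume that the driver is deterministic. At most $\B$ workers speak in any run. Given $J$ the workers are independent and identically distributed, so we may number them in order of first use and keep only $\lfloor\B\rfloor$ of them. By Lemma \ref{lem:red} we may then suppose that each worker holds data $\omega$ with law $P_J$. We include its private randomness in $\omega$.

Let $\Pi_i$ be the transcript of the first $i$ rounds, and let $\PP_u$ be its law when all workers have law $P_u$. Let $A_{w,i}$ be the set of $\omega$ consistent with the answers of worker $w$ in those rounds. The inputs that produce $\Pi_i$ form the product set $\prod_wA_{w,i}$. Hence $\PP_u(\Pi_i)=\prod_wP_u(A_{w,i})$, and the workers are independent given $\Pi_i$.

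Steps 1 and 2 measure the effort that a protocol spends on each word, and relate it to the cost and to likelihood ratios. Steps 3 and 4 show that success needs at least $a$ rounds of large effort. Step 5 bounds the expected number of such rounds.

\paragraph{Step 1: effort and cost.}
For a nonempty word $u$, let $u^-$ be $u$ without its last letter, and put $d_u=f_u-f_{u^-}=f_{u^-}\xi_u$. Under $P_0$, the variable $\xi_u$ is a centered function of $G_u$ with Lipschitz constant at most $\delta e^{\delta\beta}$. Gaussian concentration gives $E_0e^{y\xi_u}\le\exp(y^2\delta^2e^{2\delta\beta}/2)$ for all real $y$. Integrating over the longest words first, we get
\[
E_0\exp\Big(\sum_uy_ud_u\Big)\le\exp\Big(\frac{\sigma^2}{2}\sum_uy_u^2\Big),\qquad\sigma=(1+o(1))\delta.
\]
For an event $A$, Jensen's inequality now gives $\sum_uy_uE_0[d_u\mid A]\le\log(1/P_0(A))+\sigma^2\sum_uy_u^2/2$. Taking $y_u=E_0[d_u\mid A]/\sigma^2$ yields
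\begin{equation}\label{eq:level}
\frac12\sum_uE_0[d_u\mid A]^2\le\sigma^2\log\frac1{P_0(A)}.
\end{equation}

Choose $\zeta=o(1)$ so that the ratio of any two values taken by the functions $f_u$, including $f_\emptyset=1$, lies in $[1-\zeta,1+\zeta]$. Define
\[
\mu_{w,i}(u)=E_0[d_u\mid A_{w,i}],\qquad
\Delta_{w,i}(u)=|\mu_{w,i}(u)-\mu_{w,i-1}(u)|+\zeta|\mu_{w,i-1}(u)|.
\]
The \textit{effort} on $u$ in round $i$, the cumulative effort and the total effort are
\[
e_i(u)=\frac12\sum_wE_0[\Delta_{w,i}(u)^2\mid A_{w,i-1}],\qquad \bar e_i(u)=\sum_{i'\le i}e_{i'}(u),\qquad S=\sum_u\bar e_R(u).
\]
The expectation in $e_i(u)$ is over the answer of worker $w$ in round $i$, with $\Pi_{i-1}$ fixed and $\omega\sim P_0(\cdot\mid A_{w,i-1})$. Thus \textit{$e_i(u)$ is determined by $\Pi_{i-1}$}. We claim that, for every $J$,
\begin{equation}\label{eq:budget}
\EE_JS\le(1+o(1))\B/\kappa .
\end{equation}

Fix $w$, and consider the hybrid law in which worker $w$ has law $P_0$ and all others have law $P_J$. Under this law the vector $\mu_{w,i}$ is a martingale in $i$ that starts at zero. We use orthogonality of its increments and $(x+\zeta y)^2\le(1+\zeta)(x^2+\zeta y^2)$. They show that the contribution of $w$ to $S$ has expectation at most
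\[
(1+\zeta)(1+R\zeta)\,E\|\mu_{w,R}\|^2/2.
\]
The hybrid law and the true law have density ratio $1+o(1)$. Therefore (\ref{eq:level}) gives
\[
\EE_JS\le(1+o(1))\delta^2\sum_w\EE_J\log\frac1{P_0(A_{w,R})}
\le(1+o(1))\delta^2\Big\{\EE_J\log\frac1{\PP_J(\Pi_R)}+\zeta\B\Big\}.
\]
There are at most $2^{\B}$ transcripts, so the entropy in braces is at most $\B\log2$. This proves (\ref{eq:budget}).

\paragraph{Step 2: effort and likelihood ratios.}
Fix $J$ and $0\le l\le D$, write $v=J^l$, and put
\[
Z_{i,l}=\frac{\PP_J(\Pi_i)}{\PP_v(\Pi_i)},\qquad V_{i,l}=\Big(\sum_{h>l}\sqrt{\bar e_i(J^h)}\Big)^2.
\]
The quantity $V_{i,l}$ is nondecreasing in $i$ and is determined by $J$ and $\Pi_{i-1}$. We prove two facts for large $p$. First, for fixed $\theta\in(0,1)$,
\begin{equation}\label{eq:mom}
\EE_J\big[Z_{i,l}^\theta\,e^{-\theta(1+2\theta)V_{i,l}}\big]\le1.
\end{equation}
Second, if $\psi(\Pi_i)\in[0,1]$ vanishes whenever $V_{i,l}>\epsilon$, then
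\begin{equation}\label{eq:tv}
|\EE_J\psi-\EE_v\psi|\le(e^{3\epsilon}-1)^{1/2}.
\end{equation}

The ratio $Z_{i,l}$ is the product, over workers and rounds up to $i$, of the factors
\[
F_{w,i}=\frac{P_J(A_{w,i}\mid A_{w,i-1})}{P_v(A_{w,i}\mid A_{w,i-1})}=\frac{y'x}{yx'}.
\]
Here $x$ and $x'$ are the $P_0$-means of $f_v$ on $A_{w,i-1}$ and $A_{w,i}$, and $y$ and $y'$ are those of $f_J$. In particular, $F_{w,i}=1+o(1)$ uniformly. We have
\[
y'x-yx'=x\{(y'-x')-(y-x)\}-(y-x)(x'-x).
\]
Moreover, $y-x=\sum_{h>l}\mu_{w,i-1}(J^h)$, $y'-x'=\sum_{h>l}\mu_{w,i}(J^h)$ and $|x'-x|\le\zeta x$. It follows that
\[
|F_{w,i}-1|\le(1+o(1))\sum_{h>l}\Delta_{w,i}(J^h).
\]
Under $\PP_v$ and given $\Pi_{i-1}$, the factors $F_{w,i}$ are independent with mean one. Let $\alpha_{w,i}$ be their conditional variances. The conditional laws under $P_v$ and $P_0$ have ratio $1+o(1)$, so Minkowski's inequality gives
\begin{equation}\label{eq:alpha}
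\sum_{i'\le i}\sum_w\alpha_{w,i'}\le(2+o(1))V_{i,l}.
\end{equation}

By Taylor's theorem, the conditional mean of $F_{w,i}^{1+\theta}$ is at most $\exp\{(1+o(1))\theta(1+\theta)\alpha_{w,i}/2\}$. Dividing $Z_{i,l}^{1+\theta}$ by the product of these bounds gives a $\PP_v$-supermartingale that starts at one. With (\ref{eq:alpha}) and a change of measure to $\PP_J$, this proves (\ref{eq:mom}).

For (\ref{eq:tv}), let $\widetilde Z$ be the product of the factors from those rounds $i'\le i$ for which $V_{i',l}\le\epsilon$. Whether a round is included is known before it starts. Hence both $\widetilde Z$ and $\widetilde Z^2/\prod(1+\alpha_{w,i'})$ have mean one under $\PP_v$, the product being over the included factors. By (\ref{eq:alpha}), $\EE_v(\widetilde Z-1)^2\le e^{3\epsilon}-1$. Finally, $\EE_J\psi-\EE_v\psi=\EE_v[(\widetilde Z-1)\psi]$, and the Cauchy--Schwarz inequality applies.

\paragraph{Step 3: a likely event.}
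From now on $J$ is uniform. Under $\PP$ the transcript has law $\PP_J$ given $J$, and under $\QQ_l$ it has law $\PP_{J^l}$. The density of $(J,\Pi_i)$ under $\PP$ with respect to $\QQ_l$ is $Z_{i,l}$.

For a function $\Psi(J,\Pi_i)\ge0$, let $\langle\Psi\rangle_l$ be its average over the last $D-l$ letters of $J$, with the transcript fixed. This is its conditional expectation under $\QQ_l$ given $(J^l,\Pi_i)$. With the convention $0/0=0$,
\begin{equation}\label{eq:markov}
\PP\big(\Psi>L_zZ_{i,l}\langle\Psi\rangle_l\big)\le\EE_{\QQ_l}\frac{\Psi}{L_z\langle\Psi\rangle_l}\le\frac1{L_z}.
\end{equation}
Put $V^*_{i,l}=V_{i,l}+\langle V_{i,l}\rangle_l$. Call $(i,l)$ \textit{admissible} if $0\le i<R$ and $0\le l\le D-k$. For such a pair, $\bar e_{i+1}(J^{l+k})$ and $V^*_{i+1,l+k}$ are functions of $(J,\Pi_i)$. Since $\langle\bar e_{i+1}(J^h)\rangle_l\le Sq^{l-h}$ for $h>l$,
\[
\langle\bar e_{i+1}(J^{l+k})\rangle_l\le Sq^{-k},\qquad\langle V^*_{i+1,l+k}\rangle_l\le2D^2Sq^{-k-1}.
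\]
By (\ref{eq:budget}) and $\B\le\B^*$, we have $S\le q^kL_z^2$ with probability $1-o(1)$.

Fix $\theta\in(0,1/6)$. There are boundedly many pairs $(i,l)$. So by (\ref{eq:markov}), (\ref{eq:mom}) and Markov's inequality, there is an event $\mathcal G$ with $\PP(\mathcal G)\to1$ on which
\begin{align}
\bar e_{i+1}(J^{l+k})&\le L_z^3Z_{i,l}&&\text{for all admissible }(i,l),\label{g1}\\
V^*_{i+1,l+k}&\le2D^2L_z^3Z_{i,l}/q&&\text{for all admissible }(i,l),\label{g2}\\
\log Z_{i,l}&\le(1+2\theta)V_{i,l}+\theta L_z&&\text{for all }i\le R,\ l\le D.\label{g3}
\end{align}

\paragraph{Step 4: success needs $a$ costly pairs.}
We use three definitions.
\begin{itemize}
\item A pair $(i,l)$ is \textit{fresh} if $V^*_{i,l}\le q^{-2\theta}$.
\item It has \textit{grade} $j\in\{1,\dots,z\}$ if $\log Z_{i,l}\le(1-3\theta)L_j$.
\item It is \textit{costly} if it is admissible and fresh, and $e_{i+1}(J^{l+k})>(1-6\theta)L_z$.
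\end{itemize}
Work on $\mathcal G$ with $p$ large. A pair with any grade has $Z_{i,l}\le q^{1-3\theta}$. By (\ref{g3}), a fresh pair has grade $z$. For admissible $(i,l)$ we claim:
\begin{enumerate}
\item[(a)] if $(i,l)$ has a grade, then $(i+1,l+k)$ is fresh;
\item[(b)] if $(i,l)$ has grade $j\ge2$, then $(i+1,l+k-1)$ has grade $j-1$;
\item[(c)] if $(i,l)$ is fresh and not costly, then $(i+1,l+k-1)$ has grade $z$.
\end{enumerate}
Claim (a) follows from (\ref{g2}), because $2D^2L_z^3q^{-3\theta}\le q^{-2\theta}$. In cases (b) and (c), claim (a) gives $V_{i+1,l+k}\le1$. Then (\ref{g3}) yields
\begin{equation}\label{eq:step}
\log Z_{i+1,l+k-1}\le(1+2\theta)\Big(\sqrt{\bar e_{i+1}(J^{l+k})}+1\Big)^2+\theta L_z.
\end{equation}
In case (b), $Z_{i,l}\le L_{j-1}^{1-3\theta}$. By (\ref{g1}), the right side of (\ref{eq:step}) is $O(L_z^3L_{j-1}^{1-3\theta})$. This is $o(L_{j-1})$, since $L_z\le\log L_{j-1}$. In case (c),
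\[
\bar e_{i+1}(J^{l+k})\le V_{i,l}+e_{i+1}(J^{l+k})\le1+(1-6\theta)L_z.
\]
The right side of (\ref{eq:step}) is then at most $(1-3\theta-12\theta^2+o(1))L_z$. This proves the claims.

Now follow a walk from the fresh pair $(0,0)$. Each phase of the walk starts at a fresh pair. If that pair is not costly, apply (c) once. Then, in either case, apply (b) $z-1$ times and (a) once. The phase ends at a fresh pair. It takes $z$ rounds if it began at a costly pair, and $z+1$ rounds otherwise. Stop after $R$ rounds or $s$ complete phases, whichever comes first. After $i$ rounds and $s'$ complete phases the walk is at level $l=i(k-1)+s'$. If $i<R$ and $s'<s$, then $l+k\le R(k-1)+s=D$. So every step starts at an admissible pair.

Suppose there are fewer than $a$ costly pairs. Then $s$ phases would need at least
\[
s(z+1)-(a-1)=R+1
\]
rounds. The walk therefore ends at a pair $(R,l)$ that has a grade and satisfies $l\le D-1$. For each fixed $l\le D-1$, the last letter of $J$ is independent of the transcript under $\QQ_l$. Hence
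\[
\PP(\widehat J=J,\ Z_{R,l}\le q^{1-3\theta})\le q^{1-3\theta}\,\QQ_l(\widehat J=J)\le q^{-3\theta}.
\]
Summing over $l$ and applying Markov's inequality to the number of costly pairs gives
\begin{equation}\label{eq:count}
\PP(\widehat J=J)\le\frac1a\sum_{(i,l)}\PP\{(i,l)\text{ is costly}\}+o(1).
\end{equation}

\paragraph{Step 5: counting costly pairs.}
Fix an admissible pair. Let $I$ be the indicator that $e_{i+1}(J^{l+k})>(1-6\theta)L_z$. It is a function of $(J,\Pi_i)$. Let $\mathcal H$ be the event $\langle V_{i,l}\rangle_l\le q^{-2\theta}$, which is determined by $(J^l,\Pi_i)$. Then
\begin{align*}
\PP\{(i,l)\text{ is costly}\}
&\le\EE_{\QQ_l}[I;\mathcal H]+o(1)=\EE_{\QQ_l}[\langle I\rangle_l;\mathcal H]+o(1)\\
&\le\EE_{\QQ_l}[\langle I\rangle_l;V_{i,l}\le q^{-\theta}]+o(1)\\
&\le\EE_{\PP}\langle I\rangle_l+o(1).
\end{align*}
The first and last inequalities use (\ref{eq:tv}) with $\epsilon=q^{-\theta}$, averaged over $J$. The middle one holds because $\QQ_l(\mathcal H,\ V_{i,l}>q^{-\theta})\le q^{-\theta}$ by the conditional Markov inequality. Finally,
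\[
\langle I\rangle_l\le\frac{\sum_{|u|=l+k}e_{i+1}(u)}{(1-6\theta)L_zq^k}.
\]
Different pairs $(i,l)$ use disjoint terms of $S$. So (\ref{eq:count}) and (\ref{eq:budget}) give
\[
\PP(\widehat J=J)\le\frac{\EE_{\PP}S}{(1-6\theta)\,aq^kL_z}+o(1)\le\frac{\B}{(1-6\theta)\B^*}+o(1).
\]
Since $\B\le\B^*$ and $\theta$ can be arbitrarily small, the proposition follows. \qed

\subsection*{A.3 Proof of Proposition \ref{prop:up}}
\paragraph{Proof of Lemma \ref{lem:vote}.}
Let $\gamma_M$ be the expected maximum of $M$ independent standard normal variables. Under $P_J$, the variables $G_u$ with $|u|=h$ are independent. All are standard normal except $G_{J^h}$, which has relative density $1+\xi_{J^h}$. We showed in A.1 that $c_\delta=1+o(\delta)$, so dominated convergence gives $E_0(\xi_u/\delta-G_u)^2\to0$. A worker therefore votes for $J^h$ with probability
\[
\frac1M+\delta E_0[G_{J^h};\ G_{J^h}\text{ is largest in its block}]+o(\delta)=\frac{1+(\gamma_M+o(1))\delta}{M}.
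\]
By symmetry, it votes for any other given word with probability at most $1/M$.

Fix $\eta'\in(0,1)$ and put $y=(1-\eta')\gamma_M\delta$. Use $\nu=\lceil M(2+y)g/y^2\rceil$ workers and the threshold $\nu(1+y)/M$. By Chernoff's bound, a word other than $J^h$ exceeds the threshold with probability at most $\exp\{-\nu y^2/(M(2+y))\}\le e^{-g}$. By Chebyshev's inequality, $J^h$ fails to exceed it with probability $O(1/(\nu\delta^2))=O(1/g)$. The number of bits is
\[
\nu\lceil n'/M\rceil\frac{\log M}{\log2}\le(1+o(1))\frac{2\log M}{(1-\eta')^2\gamma_M^2}\,\kappa g\,(n'+M).
\]
Since $\gamma_M^2\sim2\log M$ as $M\to\infty$, it suffices to take $M$ large and $\eta'$ small. \qed

\paragraph{Proof of Lemma \ref{lem:sched}.}
Suppose that before a round, $v$ is a prefix of $J$ and $\mathcal L$ contains the next letter of $J$. The round uses new workers, so the guarantees of the scoring rule hold conditionally on the past. Each choice in Step 2.2 is wrong with probability at most $o(1)+qe^{-2L_1}=o(1)$.

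For Step 2.3, the expected number of siblings of the true word that exceed the threshold is at most $qe^{-(1+\eta)L_j}=qL_{j-1}^{-1-\eta}$. The probability that at least $\lceil q/L_{j-1}\rceil$ of them do so is at most $L_{j-1}^{-\eta}=o(1)$. So the true letter enters the new list with probability $1-o(1)$. Correctness follows by induction over the $R$ rounds.

In each round, the extensions by fewer than $k$ letters cost $O(\kappa'q^{k-1}L_1)$ bits. In the first round of a phase of length $z'$, the extensions by $k$ letters cost at most $(1+\eta+o(1))\kappa'q^kL_{z'}$. In a later round with index $j$, the list has at most $2q/L_j$ letters, so they cost $O(\kappa'q^k)$. The total is at most
\[
(1+\eta+o(1))\kappa'q^k\{aL_z+(s-a)L_{z+1}+O(1)\}=(1+\eta+o(1))\,a\kappa'q^kL_z.\qed
\]

These two lemmas, with their constants chosen small, give the required protocol when the workers have law $P_J$. It calls the scoring rule $kR$ times. It therefore uses $O(\delta^{-2}\log p)$ workers, which hold $O(\rho^{-2}\log p)$ systems. By Lemma \ref{lem:red}, its success probability on the actual data differs by $o(1)$. This proves Proposition \ref{prop:up}. \qed

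\subsection*{A.4 Proof of Proposition \ref{prop:gen}}
The lower bound follows from Proposition \ref{prop:low}, because $\mathcal C$ contains the staircases and their population trees determine $J$.

For the upper bound, fix signs $\varepsilon_1,\dots,\varepsilon_{D-1}$. They select a path in the population tree. Let $J\in[p]^D$ list the splitting covariates along this path. A word $(j_1,\dots,j_h)$ with distinct letters describes the node $H=\{x:x_{j_l}=\varepsilon_l\text{ for }l<h\}$ and the candidate covariate $j_h$. For this word, each of $\nu$ new workers reports whether
\[
\sum_{n=1}^r(N_n-\tau_n)X_{n,j_h}1\{X_n\in H\}>0.
\]
The score is the distance from $1/2$ of the proportion of positive reports. Words with repeated letters receive the score $-\infty$.

Write $c=c(H,j_h)$, so that $|c|\le r^{-1/2}$. Each summand has mean $2^{1-h}\bar\tau c$, variance $2^{1-h}\bar\tau(1+O(r^{-1/2}))$ and a bounded third absolute moment. By the Berry--Esseen theorem, a report is positive with probability
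\[
\Phi\big(c\sqrt{2^{1-h}r\bar\tau}\big)+O(r^{-1/2}),
\]
where $\Phi$ is the standard normal distribution function. The argument of $\Phi$ is bounded, and $r^{-1/2}=o(\delta)$ by (\ref{eq:A}). By the margin condition, the distance of this probability from $1/2$ is therefore larger for $J^h$ than for any sibling, by at least $c_1\delta$ for some constant $c_1>0$.

By Hoeffding's inequality, $\nu=O(g/\delta^2)$ workers estimate each such probability to within less than $c_1\delta/2$, except with probability $e^{-g}$. With the threshold in the middle of the gap, this is a scoring rule of price $O(\delta^{-2})$, uniformly over $\mathcal C$.

The proof of Lemma \ref{lem:sched} uses only the defining properties of a scoring rule, so it applies with the alphabet $[p]$. Running Algorithm 1 in parallel for all $2^{D-1}$ choices of signs finds the whole tree with probability $1-o(1)$, at cost $O(\delta^{-2}p^k\log^{(z)}p)$. \qed

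\begin{thebibliography}{99}
\bibitem[Abbe et al.(2021)]{Abbe} Abbe, E., Boix-Adser\`a, E., Brennan, M., Bresler, G. and Nagaraj, D. (2021). The staircase property: how hierarchical structure can guide deep learning. \textit{NeurIPS}.
\bibitem[Acharya et al.(2022)]{Acharya} Acharya, J., Canonne, C. L., Sun, Z. and Tyagi, H. (2022). The role of interactivity in structured estimation. \textit{COLT}; arXiv:2203.06870.
\bibitem[Agarwal et al.(2017)]{Agarwal} Agarwal, A., Agarwal, S., Assadi, S. and Khanna, S. (2017). Learning with limited rounds of adaptivity: coin tossing, multi-armed bandits, and ranking from pairwise comparisons. \textit{COLT}.
\bibitem[Bonis(2020)]{Bonis} Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. \textit{Probability Theory and Related Fields}; arXiv:1905.13615.
\bibitem[Braverman et al.(2016)]{Braverman} Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. \textit{STOC}; arXiv:1506.07216.
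\bibitem[Dagan and Shamir(2018)]{DaganShamir} Dagan, Y. and Shamir, O. (2018). Detecting correlations with little memory and communication. \textit{COLT}; arXiv:1803.01420.
\bibitem[Guillame-Bert and Teytaud(2018)]{Guillame} Guillame-Bert, M. and Teytaud, O. (2018). Exact distributed training: random forest with billions of examples. arXiv:1804.06755.
\bibitem[Hadar et al.(2019)]{Hadar} Hadar, U., Liu, J., Polyanskiy, Y. and Shayevitz, O. (2019). Communication complexity of estimating correlations. \textit{STOC}.
\bibitem[Hadar and Shayevitz(2019)]{HadarShayevitz} Hadar, U. and Shayevitz, O. (2019). Distributed estimation of Gaussian correlations. \textit{IEEE Transactions on Information Theory}.
\bibitem[Liu and Pan(2019)]{LiuPan} Liu, X. and Pan, R. (2019). Analysis of large heterogeneous repairable system reliability data with static system attributes and dynamic sensor measurement in big data environment. arXiv:1904.01128.
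\bibitem[Nisan and Wigderson(1993)]{NisanWigderson} Nisan, N. and Wigderson, A. (1993). Rounds in communication complexity revisited. \textit{SIAM Journal on Computing}.
\bibitem[Panda et al.(2009)]{Panda} Panda, B., Herbach, J. S., Basu, S. and Bayardo, R. J. (2009). PLANET: massively parallel learning of tree ensembles with MapReduce. \textit{VLDB}.
\bibitem[Shamir(2014)]{Shamir} Shamir, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. \textit{NeurIPS}.
\bibitem[Tan et al.(2024)]{Tan} Tan, Y. S., Klusowski, J. M. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.
\end{thebibliography}

\end{document}
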